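# Dynamic Allocation Indices and Changes in the Discount Factor

Claude

*Autonomous unpublished manuscript*

SUMMARY

We ask how often the optimal choice between two bandit processes can reverse as the discount factor increases. For normal arms with normal priors and a common known reward variance it reverses at most once, and only in favour of the arm about which less is known. For Bernoulli arms with beta priors, whose parameters need not be integers, there is no bound on the number of reversals, however short the interval of discount factors. For finite-state processes the largest possible number grows exponentially with the number of states, and it is NP-complete to decide whether any reversal occurs.

*Keywords*: BANDIT PROCESSES; DYNAMIC ALLOCATION INDICES; DISCOUNT FACTOR; SENSITIVITY; TOTAL POSITIVITY; NP-COMPLETENESS

## 1. INTRODUCTION

*A problem with normal rewards*

Two treatments are available for an unending sequence of patients. Responses to treatment $i$ are independent $N(\theta_i,\sigma^2)$ variables, with $\sigma^2$ known, and the $\theta_i$ have independent $N(\xi_i,m_i^{-1})$ priors. The response at time $t$ is given the weight $a^t$ $(0<a<1)$. Two statisticians agree about everything except $a$. The one with the smaller discount factor finds it best to begin with the less familiar treatment, that with the smaller $m_i$. Must the other agree?

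*A problem with Bernoulli rewards*

The responses are now successes and failures, and the two success probabilities have independent beta priors. Both statisticians find it best to begin with treatment 1. Must a third, whose discount factor lies between theirs, do the same?

A larger discount factor makes information more valuable, so one expects the answer yes in both cases. We shall show that it is yes in the first and no in the second.

For fixed $a$, both problems are solved by choosing the treatment with the larger *dynamic allocation index* (DAI); see Gittins and Jones (1974) and Gittins (1979). Our question is therefore how often the graphs of two DAIs, plotted against $a$, can cross. It is suggested by the discussion of Gittins (1979), in which Bather asked how sensitive the optimal policy is to the discount factor. The reply was mainly concerned with the distance between that policy and the one-step look-ahead policy.

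Much is now known about a single index. It increases with $a$, and for normal and Bernoulli arms it decreases as the prior becomes more precise at a fixed mean (Gittins and Wang, 1992; Yao, 2006; Yu, 2011). Its behaviour as $a\to1$ has been described by Kelly (1981), Chang and Lai (1987) and Russo (2021). These results do not say which of two indices increases faster at a given $a$.

For finite Markov decision processes the range of $a$ splits into finitely many intervals, on each of which one policy is optimal. Smallwood (1966) and Hordijk *et al.* (1985) give methods for finding them, and Katehakis and Rothblum (1996) treat bandit processes with $a$ close to one. That even deterministic reward streams can change order twice is familiar to economists as reswitching (Samuelson, 1966). We know of no earlier result on the number of crossings for normal or Bernoulli arms, and of no exponential lower bound or hardness result for the crossings of finite-state indices.

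Section 2 fixes notation and Section 3 states three theorems. Normal rewards are treated in Sections 4 and 5, Bernoulli rewards in Section 6, and finite-state processes in Section 7.

## 2. BANDIT PROCESSES AND REVERSALS

A bandit process $D$ is a Markov chain $x(t)$ which moves only when it is continued, and then yields the expected reward $R(x(t))$. Its DAI in the initial state $x$ is

$$\nu(x;a)=\sup_{\tau\ge1}\ E\sum_{t<\tau}a^tR(x(t))\Big/E\sum_{t<\tau}a^t,$$

the supremum being over stopping times. By the DAI theorem, the optimal first choices among independent bandit processes are exactly those of largest DAI.

We use the standard calibration against a constant $\lambda$ (Gittins, 1979, Sections 4 and 8). The function

$$h(x)=\sup_{\tau\ge1}E\sum_{t<\tau}a^t\{R(x(t))-\lambda\}$$

has the sign of $\nu(x;a)-\lambda$, and satisfies

$$h(x)=R(x)-\lambda+aE\,h(x(1))^+. \tag{1}$$

The supremum is attained precisely by those rules which, from time 1 onwards, continue when the DAI exceeds $\lambda$ and stop when it is less than $\lambda$.

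For a martingale $M_t$ with $E|M_t|$ bounded by a polynomial in $t$, conditioning at $\tau$ gives

$$(1-a)E\sum_{t<\tau}a^tM_t=M_0-E(a^\tau M_\tau), \tag{2}$$

where $a^\tau M_\tau=0$ if $\tau=\infty$.

Two processes, with given initial states, have *at least $k$ reversals* in an interval if it contains points $a_0<a_1<\dots<a_k$ at which the difference of their DAIs is non-zero and alternates in sign. The optimal first choice between them is then unique at each $a_j$, and alternates with $j$.

## 3. THE MAIN THEOREMS

**The Single Reversal Theorem.** *Fix $\sigma^2>0$, and let $\nu(\xi,m;a)$ be the DAI of an arm with $N(\theta,\sigma^2)$ rewards and a $N(\xi,m^{-1})$ prior for $\theta$. If $0<m_1<m_2$, then $\nu(\xi_1,m_1;a)-\nu(\xi_2,m_2;a)$ is strictly increasing in $a$ on $(0,1)$.*

*Corollary.* In a family of such arms with the same $\sigma^2$, suppose arm $i$ is an optimal first choice for $a$, and arm $j$ for some larger discount factor. Then $m_j\le m_i$.

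**The Repeated Reversal Theorem.** *Let $I\subset(0,1)$ be a closed interval of positive length. For all sufficiently large $N$ the following holds. For every $k$ there are real $\alpha$ and $\beta$, arbitrarily close to $N/2$, such that Bernoulli arms with $\mathrm{Beta}(N/2,N/2)$ and $\mathrm{Beta}(\alpha,\beta)$ priors have at least $k$ reversals in $I$.*

Here $\mathrm{Beta}(\alpha,\beta)$ has density proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$.

For the third theorem let $D_0$ be the two-state process whose rewards are $0,1,1,1,\dots$. Its DAI is $a$.

**The Finite-state Theorem.**

*(i) Two processes with $n$ states between them have at most $n2^n$ reversals in $(0,1)$.*

*(ii) For each $k\ge0$ there is a process with at most $6k+11$ states, and rewards in $\{0,1,2\}$, which has exactly $2^k$ reversals with $D_0$. They occur at the odd multiples of $2^{-k-1}$.*

*(iii) For two finite-state processes with rational data written in binary, it is NP-complete to decide whether there is a reversal in $(0,1)$. This remains so when one process is $D_0$ and the other has rewards in $\{0,1,2\}$.*

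The contrast between the first two theorems may be seen in the curves of constant DAI. The slope of such a curve is a rate of exchange between mean and precision, and one expects it to move steadily with $a$. A Bernoulli arm, however, can reach with positive probability a state whose DAI equals its initial value exactly. At the discount factors for which this happens the slope jumps. For the arms considered in Section 6 these factors are dense, and every jump is against the general trend.

## 4. THE STOPPING PROBLEM FOR NORMAL REWARDS

By a change of scale take $\sigma^2=1$, and write $\nu(\xi,m;a)=\xi+v(m,a)$. The posterior mean after $t$ pulls is

$$\xi_t=\xi+\sum_{r<t}\sigma_rZ_r,\qquad \sigma_r=s(m+r),\qquad s(m)=\{m(m+1)\}^{-1/2},$$

where the $Z_r$ are independent standard normal variables. In this section $(\sigma_r)$ may be any bounded positive sequence with $1/\sigma_r=O(r)$.

The DAI at process time $t$ has the form $\xi_t+v_t$, with $v_t>0$. Moreover $v_t$ is strictly increasing in $a$. To see this, let $\lambda$ be the initial DAI and apply (2) to $\xi_t-\lambda$ with an optimal $\tau$. The martingale is negative on stopping, so the right-hand side, which is zero, becomes positive when $a$ is increased.

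Given $\lambda$, call $x=\xi_t+v_t-\lambda$ the *height*. A pull changes it to $x-b_t+\sigma_tZ_t$, where $b_t=v_t-v_{t+1}$. Starting from height $x$ at process time $t$, let $\tau$ be the number of pulls after which the height is first negative. Put

$$W_t(x)=E\sum_{j<\tau}a^j,\qquad y_t(x)=E\sum_{j<\tau}a^j(\xi_{t+j}-\lambda).$$

Both vanish for $x<0$. Since $\tau$ is optimal, $y_t$ is a supremum of affine functions of $x$ and has the subgradient $W_t(x)$. Hence $y_t(x)=\int_0^xW_t$.

Let $\phi_t$ be the $N(0,\sigma_t^2)$ density, and for all real $x$ define

$$T_tf(x)=a\int_0^\infty\phi_t(x-b_t-z)f(z)\,dz,\qquad K_t=T_tW_{t+1}.$$

Then

$$W_t(x)=1+K_t(x)\quad(x\ge0),\qquad v_t=\int_{-\infty}^0K_t(x)\,dx. \tag{3}$$

The second equation follows from (1) at height zero, which reads $v_t=T_ty_{t+1}(0)$.

To measure the effect of changing the $\sigma_r$, take weights $c_0\ge c_1\ge\dots\ge0$. For $x\ge0$ set

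$$U_t(x)=E\sum_{j<\tau}a^j\sum_{r=t}^{t+j-1}c_r\sigma_rZ_r,\qquad J_t(x)=U_t(x)/W_t(x).$$

Three standard facts will be used (Karlin, 1968).

(A) If the ratio $f/g$ of two probability densities or mass functions is non-decreasing, then every non-decreasing function has at least as large a mean under $f$ as under $g$.

(B) If $f$ and $g$ are positive and $f/g$ is non-decreasing on $[0,\infty)$, then $T_tf/T_tg$ is non-decreasing on the real line.

(C) Convolution with a normal density preserves log-concavity.

*Lemma 1.* $J_t$ is non-negative and non-increasing, and it is positive if $c_t>0$. Also $W_t$ is log-concave.

*Proof.* For $x\ge0$ define

$$w_{t,t+1}(x)=aW_{t+1}(0)\phi_t(x-b_t),\qquad w_{t,u}=T_tw_{t+1,u}\quad(u>t+1).$$

Differentiation of (3) gives $W_t'=w_{t,t+1}+T_tW_{t+1}'$. Conditioning on $Z_t$, and integrating by parts, gives $U_t=c_t\sigma_t^2W_t'+T_tU_{t+1}$.

Each $T_t$ has supremum norm at most $a$, the $U_u$ are uniformly bounded, and $\sup W_u'=O(1/\sigma_u)$. Iteration therefore yields

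$$W_t'=\sum_{u>t}w_{t,u},\qquad U_t=\sum_{u>t}C_uw_{t,u},\qquad C_u=\sum_{r=t}^{u-1}c_r\sigma_r^2. \tag{4}$$

This proves the assertions about sign.

For $z\ge0$ the ratio $\phi_t(x-b_t-z)/\phi_t(x-b_t)$ is non-decreasing in $x$, and hence so is $w_{t,t+2}/w_{t,t+1}$. By (B) and induction on $u-t$, every ratio $w_{t,u+1}/w_{t,u}$ is non-decreasing.

Let $J_t^*$ and $C_u^*$ correspond to the weights $c_r\equiv1$. The definitions give $y_t=(x-v_t+J_t^*)W_t$. Since $y_t'=W_t$,

$$(J_t^*)'=-y_tW_t'/W_t^2\le0.$$

By (4), $J_t(x)/J_t^*(x)$ is the mean of $C_u/C_u^*$ under weights proportional to $C_u^*w_{t,u}(x)$. The sequence $C_u/C_u^*$ is non-increasing, because $(c_r)$ is. Thus (A) shows that $J_t/J_t^*$ is non-increasing in $x$, and so is $J_t$.

Finally take $c_r=1$ for $r\le t$ and $c_r=0$ for $r>t$. Then $J_t=\sigma_t^2W_t'/W_t$, so $W_t$ is log-concave. This completes the proof.

## 5. THE MULTI-ARMED BANDIT WITH NORMAL REWARDS

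Fix $\tilde a>a$, and mark with a tilde the quantities belonging to $\tilde a$. The next lemma assumes the desired comparison for the states one, two, three, … pulls ahead. It deduces a strict comparison for $J_0(0)$, which will turn out to be $-\partial v/\partial m$.

*Lemma 2.* Suppose that $\sigma_r$ is constant and $c_r=0$ for all large $r$, and that $\tilde b_r\ge b_r$ for every $r$. Then

$$\tilde J_0(0)\ge\{1+(1-a)(1-v_0/\tilde v_0)\}J_0(0). \tag{5}$$

*Proof.* We show by backwards induction on $t$ that, on $[0,\infty)$,

(i) $\tilde W_t/W_t$ is non-decreasing;

(ii) $c_tx+J_t(x)$ is non-decreasing;

(iii) $\tilde J_t\ge J_t$.

For large $t$ we have $J_t=\tilde J_t=0$ and $b_t=\tilde b_t=0$. The probability $P_j(x)$ that $\tau>j$ is then the same for both discount factors. Now $P_1/P_0$ is increasing, and by (B) every $P_{j+1}/P_j$ is non-decreasing. Since $\tilde W_t/W_t$ is the mean of $(\tilde a/a)^j$ under weights proportional to $a^jP_j(x)$, (i) follows from (A).

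Suppose that the three statements hold at $t+1$. Up to a constant factor,

$$\frac{\tilde K_t(x)}{K_t(x)}=\frac{(\phi_t*\tilde W_{t+1})(x-\tilde b_t)}{(\phi_t*W_{t+1})(x-\tilde b_t)}\cdot\frac{(\phi_t*W_{t+1})(x-\tilde b_t)}{(\phi_t*W_{t+1})(x-b_t)}.$$

The first ratio is non-decreasing by (i) and (B). The second is non-decreasing by Lemma 1, (C) and the assumption $\tilde b_t\ge b_t$. The second equation of (3) therefore gives

$$\tilde K_t(x)/K_t(x)\ge\tilde v_t/v_t>1\qquad(x\ge0). \tag{6}$$

Write $p=K_t/(1+K_t)$, a non-decreasing function. By (6), $\tilde p\ge p$ on $[0,\infty)$. As $(\log W_t)'=p\,(\log K_t)'$, statement (i) holds at $t$.

Conditioning on the first pull gives

$$J_t(x)=p(x)L(x-b_t),$$

where $L(u)$ is the mean of $c_te+J_{t+1}(u+e)$ when $e$ has density proportional to $\phi_t(e)W_{t+1}(u+e)$. The function averaged is non-decreasing in $e$, by (ii) and $c_t\ge c_{t+1}$. We apply (A) three times.

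First, $L$ is non-increasing. An increase in $u$ lowers the distribution of $e$ in likelihood ratio, since $W_{t+1}$ is log-concave. By Lemma 1 it cannot increase $J_{t+1}(u+e)$.

Secondly, $c_tu+L(u)$ is non-decreasing. It is the mean of $c_tz+J_{t+1}(z)$ under a density proportional to $\phi_t(z-u)W_{t+1}(z)$, and this density rises in likelihood ratio with $u$.

Thirdly, the same representation, together with (i) and (iii) at $t+1$, shows that $\tilde L\ge L$.

For $x\ge0$ we have $L(x-b_t)\ge0$ by Lemma 1. Hence $J_t'=p'L+pL'\ge-c_t$, which is (ii). Also

$$\tilde L(x-\tilde b_t)\ge L(x-\tilde b_t)\ge L(x-b_t),$$

so that $\tilde J_t\ge(\tilde p/p)J_t$. This gives (iii) and completes the induction.

At $t=0$ put $\rho=\tilde v_0/v_0$. From (6) and $1+K_0\le1/(1-a)$,

$$\frac{\tilde p}{p}\ge1+\frac{\rho-1}{1+\rho K_0}\ge1+(1-a)(1-\rho^{-1}),$$

and (5) follows. This completes the proof.

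*Proof of the Single Reversal Theorem.* We first identify the derivative of $v$. From the definition of the DAI,

$$v(m,a)=\sup_\tau\sum_rs(m+r)q_r(\tau),\qquad q_r(\tau)=E\Big(Z_r\sum_{r<j<\tau}a^j\Big)\Big/E\sum_{j<\tau}a^j, \tag{7}$$

where $\tau\ge1$ ranges over stopping times for the $Z_r$. Since $|q_r|\le a^{r+1}/(1-a)$, the function $v$ is locally Lipschitz in $m$. An optimal rule is

$$\tau_m=\min\Big\{j\ge1:\sum_{r<j}s(m+r)Z_r<v(m,a)-v(m+j,a)\Big\}.$$

The sums have no atoms, so each $q_r(\tau_m)$ is continuous in $m$. Substituting $\tau_m$ and $\tau_{m'}$ in (7) bounds $v(m',a)-v(m,a)$ from both sides. On letting $m'\to m$ we obtain

$$-\partial v(m,a)/\partial m=J_0(0),\qquad\text{with } c_r=-(\log s)'(m+r). \tag{8}$$

These weights are positive and decreasing, because $\log s$ is decreasing and convex. In particular $v$ is strictly decreasing in $m$.

Now replace $s(m)$ by $s_N(m)=s(\min(m,N))$, and call the resulting function $v^N$. Equation (8) holds for $v^N$ with left derivatives, and the left derivative of $v^N$ is left-continuous. The weights remain non-increasing, they vanish for large $r$, and $c_0>0$ when $m\le N$.

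The function $\Delta(m)=v^N(m,\tilde a)-v^N(m,a)$ is constant on $[N,\infty)$. Let $m^*\le N$ be the infimum of those $m>0$ for which $\Delta$ is non-increasing on $[m,\infty)$. Suppose that $m^*>0$. For the process starting at $m^*$,

$$\tilde b_r-b_r=\Delta(m^*+r)-\Delta(m^*+r+1)\ge0.$$

By (5) and (8), the left derivative of $\Delta$ is negative at $m^*$. It is therefore negative on an interval ending at $m^*$, which contradicts the definition of $m^*$.

Thus $m^*=0$, and Lemma 2 applies at every $m$. We integrate (5) over $[m_1,m_2]$ and let $N\to\infty$. By (7), $v^N\to v$ uniformly in $m$ for each discount factor. Hence

$$v(m_1,\tilde a)-v(m_2,\tilde a)\ge(1+\eta)\{v(m_1,a)-v(m_2,a)\},$$

where

$$\eta=(1-a)\min_{m_1\le m\le m_2}\{1-v(m,a)/v(m,\tilde a)\}>0.$$

Since $v(m_1,a)>v(m_2,a)$, the theorem follows.

The common variance is needed. For small $a$ the DAI is $\xi+a\sigma_0/\sqrt{2\pi}+O(a^2)$, where $\sigma_0$ is the standard deviation of the first change in the posterior mean. As $a\to1$ it is $\xi+m^{-1/2}\Phi^{-1}(a)+o(1)$, where $\Phi$ is the standard normal distribution function (Russo, 2021). An arm with a slightly larger mean, a larger prior variance and much noisier rewards than its rival is thus preferred near both ends of $(0,1)$, but not throughout.

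## 6. THE MULTI-ARMED BANDIT WITH BERNOULLI REWARDS

Write $n=\alpha+\beta$, $\epsilon=1/n$ and $g=\alpha-n\lambda$. Let $S_t$ be the number of successes minus the number of failures in $t$ pulls. The posterior mean is then $\lambda+\epsilon g_t/(1+\epsilon t)$, where

$$g_t=g+\tfrac12S_t-t(\lambda-\tfrac12).$$

Regard a stopping rule $\tau\ge1$ as a function of the sequence of outcomes. Its expected reward net of the charge $\lambda$ is

$$H_\tau(\alpha,n)=\epsilon F_\tau(g,\epsilon,\lambda,a),\qquad F_\tau=E\sum_{t<\tau}\frac{a^tg_t}{1+\epsilon t}.$$

The definition of $F_\tau$ also makes sense at $\epsilon=0$.

Put $G=1+\max_{a\in I}\sum_tta^t$. We work on the set where $|g|\le G$, $\tfrac13\le\lambda\le\tfrac23$, $a\in I$ and $0\le\epsilon\le\epsilon_0$, with $\epsilon_0$ small. The first and second derivatives of the transition probabilities at time $t$ are bounded by polynomials in $t$. The series for $F_\tau$, and those for its first two derivatives, therefore converge uniformly in the parameters and in $\tau$.

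At $\epsilon=0$ we have $\partial_gF_\tau\ge1$, so we may suppose that $\partial_gF_\tau\ge\frac12$ throughout. For any state, $\sup_\tau F_\tau$ is negative if $g\le-G$ and positive if $g\ge0$. It thus has a unique zero $g^*(\epsilon,\lambda,a)\in(-G,0)$, which is Lipschitz in its arguments. In this section the *height* of a state is $g-g^*$. It has the sign of $\nu-\lambda$.

Let $x_N$ be the state $\alpha=\beta=N/2$, and from now on take $\lambda=\lambda(a)=\nu(x_N;a)$. With $\mu(a)=-g^*(0,\frac12,a)>0$,

$$N\{\lambda(a)-\tfrac12\}=-g^*(1/N,\lambda(a),a)=\mu(a)+O(1/N). \tag{9}$$

Error terms refer to $N\to\infty$, and are uniform in $a\in I$ and $n\ge N$.

*The limiting rule*

Start from any state of height zero with $n\ge N$. After $t\ge1$ pulls the height is

$$\tfrac12S_t-t(\lambda-\tfrac12)+O(t/N^2). \tag{10}$$

For large $N$ this is negative if $S_t\le0$. It is positive if $S_t\ge1$ and $t\le\kappa N$, where $\kappa=1/(4G)$. Every optimal rule therefore agrees up to time $\kappa N$ with

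$$\tau_0=\min\{t\ge1:S_t\le0\}.$$

Consequently $F_\tau$ and its first derivatives, at such states and for any optimal $\tau$, converge uniformly to those of $F_{\tau_0}$ at $(-\mu,0,\frac12,a)$.

At this limiting point $S_t$ is a simple symmetric random walk. With probability $\frac12$ we have $\tau_0=1$ and $g_{\tau_0}=-\mu-\frac12$. Otherwise $g_{\tau_0}=-\mu$. Writing $q=(1-a^2)^{1/2}$, the first-passage generating function gives

$$E(a^{\tau_0};\tau_0>1)=\frac{1-q}{2},\qquad E(\tau_0a^{\tau_0};\tau_0>1)=\frac{a^2}{2q}.$$

By (2), the equation $F_{\tau_0}=0$ says that $g_0=E(a^{\tau_0}g_{\tau_0})$. Hence

$$\mu(a)=\frac{a}{2(1-a+q)},\qquad\text{so that }\mu'>0\text{ and }\mu<\frac{a}{2q}. \tag{11}$$

The derivative in $\epsilon$ of the log-probability of the first $t$ outcomes is

$$4\sum_{r<t}g_r(g_{r+1}-g_r)=2(g_t^2-g_0^2)-\tfrac12t.$$

Using $F_{\tau_0}=0$, we find that $\partial_\epsilon F_{\tau_0}=2E\sum_{t<\tau_0}a^t(g_t^3-\frac34tg_t)$. The expression in parentheses is a martingale, so (2) and (11) give

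$$(1-a)\,\partial_\epsilon F_{\tau_0}=2E\{a^{\tau_0}g_{\tau_0}(g_0^2-g_{\tau_0}^2+\tfrac34\tau_0)\}=a\Big(\mu^2-\frac14-\frac{3a\mu}{4q}\Big)<0.$$

At a state of height zero, define the *slope* of an optimal rule $\tau$ to be $-\partial_nH_\tau/\partial_\alpha H_\tau$. The denominator is positive, and the slope equals

$$\lambda+\frac{\partial_\epsilon F_\tau}{n^2\,\partial_gF_\tau}=\lambda-\frac{d(a)+o(1)}{n^2}, \tag{12}$$

where $d$ is continuous and positive on $I$.

*Critical discount factors*

A *descendant* of $x_N$ is a state reachable from it by one or more pulls. Call $a$ *critical* if some descendant has height zero. Let $\tau_a$ be the rule which stops at the first descendant of non-positive height, and let $\gamma(a)$ be its slope at $x_N$.

*Lemma 3.* For large $N$ the critical values are countable and dense in $I$. In the interior of $I$ the function $\gamma$ is right-continuous with left limits. It is continuous at non-critical values, and $\gamma(a-)>\gamma(a)$ at critical values.

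*Proof.* By (9), $\lambda(a)$ has Lipschitz constant $O(1/N)$. Fix $n\ge N$ and consider the Lipschitz function $g^*(1/n,\lambda(a),a)$. Along this curve every $F_\tau$ is non-positive, and it vanishes at any $a$ for which $\tau$ is optimal. For almost every $a$ the derivative of the function is therefore

$$-(\partial_aF_\tau+\lambda'\,\partial_\lambda F_\tau)/\partial_gF_\tau=-\mu'(a)+o(1).$$

The case $n=N$ gives $N\lambda'=\mu'+o(1)$. The height of a fixed state thus has derivative

$$-(n/N)\{\mu'+o(1)\}+\mu'+o(1),$$

which is negative if $n\ge(1+\kappa)N$. By (10), descendants with smaller $n$ never have height zero. So each descendant has height zero for at most one $a$, and its height then passes from positive to negative. In particular the critical values are countable.

If $a<a'$ then $\lambda(a)<\lambda(a')$. A descendant with very large $n$, and with mean near the midpoint of these two numbers, has positive height at $a$ and negative height at $a'$. This proves density.

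Let $\tau_a^-$ be the rule which stops only at negative heights. On each finite set of outcome sequences, $\tau_{a'}$ agrees with $\tau_a$ when $a'$ is just above $a$, and with $\tau_a^-$ when $a'$ is just below. Hence $\gamma(a+)=\gamma(a)$, and $\gamma(a-)$ is the slope of $\tau_a^-$. At non-critical values the two rules coincide.

At a critical value,

$$H_{\tau_a^-}(x_N)=H_{\tau_a}(x_N)+\sum_z\pi_zH_{\tau_a^-}(z). \tag{13}$$

Here $z$ runs over the descendants of height zero, $\pi_z$ is the discounted probability that $\tau_a$ stops at $z$, and in the last factor $\tau_a^-$ is started at $z$. Each $\pi_z$ is positive. For on the path to $z$ with all its successes first, the height rises strictly from zero and then falls strictly back to zero.

Equation (13) remains an identity when the initial $(\alpha,n)$ is varied, with $\lambda$, $a$, the rules and the offsets $z-x_N$ held fixed. We differentiate it term by term, as the polynomial bounds above permit. The derivatives of the $\pi_z$ drop out, because $H_{\tau_a^-}(z)=0$. Thus $\gamma(a-)$ is an average, with positive weights, of $\gamma(a)$ and the slopes at the states $z$. These states have $n\ge(1+\kappa)N$, so by (12) their slopes exceed $\gamma(a)$. This completes the proof.

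*Proof of the Repeated Reversal Theorem.* By (9) and (12), $\gamma(a)=\frac12+\mu(a)/N+O(N^{-2})$. For large $N$ there are therefore non-critical interior points $a_0<a_1$, and a level $\ell$, with $\gamma(a_0)<\ell<\gamma(a_1)$.

Suppose more generally that $\gamma-\ell$ alternates in sign at non-critical points $a_0<\dots<a_j$, beginning with a negative value. Put

$$a^*=\inf\{a>a_0:\gamma(a)\ge\ell\}\in(a_0,a_1).$$

Then $\gamma(a^*-)\le\ell\le\gamma(a^*)$. As $\gamma$ has no upward jumps, it is continuous at $a^*$ and equals $\ell$ there.

Choose a critical $b\in(a_0,a_1)$ so near $a^*$ that $\gamma(b)$ and $\gamma(b-)$ both differ from $\ell$ by less than $\min_i|\gamma(a_i)-\ell|$. Replace $\ell$ by a level strictly between $\gamma(b)$ and $\gamma(b-)$. The old signs are preserved, and non-critical points just to the left and right of $b$ supply two further alternations. Repeating the step, we obtain a level $\ell$ and at least $k$ alternations.

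Now let $x^\delta$ be the state with $\alpha=N/2+\ell\delta$ and $n=N+\delta$. At a non-critical $a$ the optimal rule for $x_N$ is unique. The set of rules is compact in the topology of agreement on initial segments, and $H_\tau$ and its gradient are jointly continuous in the rule and the state. It follows that

$$\sup_\tau H_\tau(x^\delta)=\delta\,\{\ell-\gamma(a)\}\,\partial_\alpha H_{\tau_a}(x_N)+o(\delta).$$

For all small $\delta>0$, the difference $\nu(x^\delta;a)-\nu(x_N;a)$ therefore has the sign of $\ell-\gamma(a)$ at each of the finitely many chosen points. This proves the theorem.

## 7. FINITE-STATE BANDIT PROCESSES

*Proof of part (i).* For a process with $n_i$ states, the DAI is attained by continuing, after the first step, on one of $2^{n_i}$ sets. By Cramer's rule each set gives a ratio of polynomials in $a$ of degree at most $n_i$, continuous on $(0,1)$. At each $a$ the difference of the two DAIs thus equals one of $2^n$ rational functions, with numerators of degree at most $n$.

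Between two points at which the difference has opposite signs, consider its first zero. This is a zero of one of those functions which does not vanish identically. There are at most $n2^n$ such zeros, which proves (i).

For the other parts we make equation (1) carry out a calculation. A *network* is a finite collection of functions of $a$ arranged in layers. Each has the form

$$f=P+\sum_iw_if_i^+,$$

where $P$ is a polynomial of degree at most two, the $w_i$ are non-negative, and the $f_i$ belong to the preceding layer. The sum is empty in the first layer. All coefficients are rational.

*Lemma 4.* From a network with $r$ functions in $d$ layers one can construct, in polynomial time, a bandit process with $r+2d+5$ states and rewards in $\{0,1,2\}$, with the following property. For each $f$ there is a state $x_f$ such that $\nu(x_f;a)-a$ has the sign of $f(a)$ throughout $(0,1)$.

*Proof.* Set $\lambda=a$ in (1). An absorbing state with reward 1 has $h=1$. Let states $e_0^\pm$ have rewards $1\pm1$ and lead to it. For $1\le t\le d+1$, let $e_t^\pm$ have reward 1 and lead to $e_{t-1}^\pm$. Then $h(e_t^\pm)=1\pm a^t\ge0$.

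Let $Q=\sum_{t=0}^{d+1}q_ta^t$, and let $x_i$ be states already constructed. Take $p_i\ge0$ with $\sum|q_t|+2\sum p_i\le1$. Give a new state the reward 0 and the following transitions:

- to $x_i$ with probability $p_i$;
- for $t\ge1$, to $e_t^+$ or $e_t^-$, according to the sign of $q_t$, with probability $|q_t|$;
- to $e_0^+$ with probability $\frac12(1+q_0-\sum_{t\ge1}|q_t|)$;
- to $e_0^-$ with the remaining probability.

By (1), the new state has $h=a\{Q+\sum p_ih(x_i)^+\}$.

For a function $f$ in layer $j$ take $p_i=\varepsilon w_i$ and $Q=\varepsilon^ja^{j-1}P$. A single rational $\varepsilon\in(0,1)$, of polynomial length, makes all these choices admissible. By induction $h(x_f)=(\varepsilon a)^jf(a)$. This completes the proof.

The next device doubles the number of oscillations at each layer. It is related to the sawtooth constructions of Telgarsky (2016) and Yarotsky (2017). Those use negative weights, which transition probabilities cannot supply, and here the quadratic term takes their place.

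Let $u$ be an affine function of $a$. Write $A_L$ and $B_L$ for the squared distances from $u$ to $L\mathbb Z$ and to $L\mathbb Z+L/2$, where $\mathbb Z$ denotes all the integers. The two distances add up to $L/2$, and therefore

$$-A_{L/2}=(L^2/16-A_L)^++(L^2/16-B_L)^+-L^2/16,$$

$$-B_{L/2}=\tfrac12(L^2/4-A_L)^++\tfrac12(L^2/4-B_L)^+-3L^2/16.$$

Thus the four functions in parentheses, for period $L/2$, form a layer which can be built on the corresponding four for period $L$. If $0\le u\le L/2$, then $A_L=u^2$ and $B_L=(L/2-u)^2$, which provides a first layer.

*Proof of part (ii).* Begin with $u=a$ and $L=2$, and halve the period $k$ times. The function $L^2/16-A_L$, with $L=2^{1-k}$, changes sign exactly at the odd multiples of $2^{-k-1}$. Lemma 4 applies with $d=k+1$ and $r=4d$, and gives $6k+11$ states.

*Proof of part (iii).* The following problem, *simultaneous incongruences*, is NP-complete (Garey and Johnson, 1979, problem AN2). Given pairs of positive integers $r_i\le m_i$, decide whether there is an integer which is not congruent to $r_i$ modulo $m_i$ for any $i$. Call such an integer *good*.

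Put $M=\prod m_i$ and $u=(M+1)a$, and define

$$f=\{\tfrac14-\operatorname{dist}(u+\tfrac12,\mathbb Z)^2\}^++\sum_i\{\tfrac14-\operatorname{dist}(u+m_i-r_i,m_i\mathbb Z)^2\}^+-\tfrac18 .$$

This belongs to a network of polynomial size. We take the least $k$ with $2^k\ge4M+4$, start from the periods $2^k$ and $2^km_i$, halve each $k$ times, and add a final layer.

Let $\rho\le\frac12$ be the distance from $u$ to a nearest integer. The first term of $f$ is $\rho-\rho^2$. If that integer is not good, then

$$f\ge\rho-2\rho^2+\tfrac18>0.$$

At a good integer $f=-\frac18$, and at every half-integer $f>0$. If a good integer exists, there is one among $1,\dots,M$. Hence the process of Lemma 4, started at $x_f$, has a reversal with $D_0$ if and only if a good integer exists.

It remains to show that the problem is in NP. To certify that the first DAI exceeds the second for some $a$, give a continuation set for each process. Let $\lambda(a)$ be the reward rate of the second process under its set. By (1), that set is optimal if the net value of continuing once, and thereafter while in the set, is non-negative on the set and non-positive off it. Some optimal set always satisfies these conditions. We also require the rate of the first process under its set to exceed $\lambda(a)$.

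These are polynomial inequalities in the single variable $a$, of polynomial number, degree and length. Their solvability in $(0,1)$ can be decided in polynomial time by root isolation. Two such certificates, one for each sign, certify a reversal. This completes the proof of the Finite-state Theorem.

## 8. POSSIBLE FURTHER DEVELOPMENTS

(i) The two beta priors of Section 6 are close together, and cannot both have integer parameters. We have not settled whether two Bernoulli arms which start from the same beta prior, and differ only in their records, can have more than one reversal.

(ii) Numerous reversals necessarily have small margins. With rewards in $[0,1]$ each DAI is non-decreasing in $a$ and lies in $[0,1]$. Their difference can therefore pass between $-\delta$ and $\delta$ at most $1/\delta$ times. The last two theorems accordingly concern exact optimality. It would be of interest to find the true order, as $\delta\to0$, of the number of reversals with margin $\delta$ for beta priors.

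(iii) The proof for normal rewards rests on monotone likelihood ratios and on integration by parts. Exponential rewards with gamma priors are a natural next case in which to look for a single reversal.
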